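# Deterministic Common Causes and the Identification of Strictly Positive Quantum and Classical Causal Models: Short Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Barrett, Friend and Kissinger showed that an autonomous quantum channel with two outputs factors into its marginals through a formal "copy" map. They used this to identify causal models on a three-vertex graph. Their proof of the factorization imports a characterization of quantum conditional independence and translates it from Choi matrices into a convolution calculus. We prove both results by elementary linear algebra, starting from the standard fact that the adjoint of an autonomous channel preserves products. The factorization becomes a one-line calculation. Identification becomes a short induction, which works on every finite directed acyclic graph. The other hypotheses are unchanged: systems are finite-dimensional, the model is strictly positive, its common-cause maps are autonomous channels or classical functions, and a complete set of measure-and-prepare instruments is available at each vertex.

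**Keywords and phrases** causal identification, quantum causal models, autonomous channels, Heisenberg picture

## 1 Introduction

Causal identification asks whether a causal graph and a limited supply of data determine the effects of interventions that have not been performed. For a strictly positive classical Bayesian network without hidden confounders, the answer is yes, because each mechanism is a conditional probability of the observed distribution [10]. This reasoning needs values that can be copied and observed without disturbance, so it does not apply directly to quantum systems.

Barrett, Friend and Kissinger [3] address the difficulty by giving each vertex a *common-cause map*, which distributes its system to its children. They take these maps to be deterministic. Classically this means functions. In quantum theory it means *autonomous* channels [13], which are built from unitaries and discarding. Their main theorem [3, Theorem 26] says that an autonomous channel with two outputs is recovered from its marginals by a formal copy map. Its application [3, Proposition 28] says that strictly positive models of this kind on a certain three-vertex graph are identifiable from complete sets of measure-and-prepare instruments.

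The proof in [3] starts from Theorem 2 of Allen et al. [1], which factors a Choi matrix and is established through quantum conditional mutual information. A convolution product on channels is then matched with multiplication of Choi matrices, and the result is rewritten diagrammatically. For identification, the model is redrawn with a copy map that is not completely positive. An auxiliary process is reconstructed, and a convolution inverse extracts the last mechanism from it.

We prove the main theorem (Theorem 8) by applying a product-preserving map to the identity $y\otimes z=(y\otimes1)(1\otimes z)$. No entropy, Choi matrix or convolution enters. We prove the identification result (Theorem 11) by writing each observed probability as the trace of a recursively defined matrix. Strict positivity and completeness make these matrices a spanning set, so each mechanism in turn is the unique solution of a linear system. This second proof needs no copy map, and it extends the result from three vertices to every finite directed acyclic graph (DAG). Neither proof relies on a cited result.

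Several ingredients come from earlier work. The framework is that of [3], as are the ideas of inferring mechanisms in causal order and of using strict positivity to invert an effect. The non-commutative copy map appears in Coecke and Spekkens [5]. Parzygnat [9] and Fritz and Lorenzin [8] treat $*$-homomorphisms as the deterministic quantum maps, and the principle that deterministic maps have conditionally independent outputs is familiar from Markov categories [7]. Our proof of Theorem 8 is a direct use of that principle; the point is that it replaces the whole route through [1]. Heisenberg-picture treatments of unitary causal structure are also well established, for example in [2]. Our product formula (5) is a Heisenberg form of the Markov factorization of [1, 4].

Friend, Kissinger, Spekkens and Wolfe [6] study identification of classical Markovian models from imperfect or disturbing observations, and we claim no novelty for the classical statement of Theorem 11. We have not seen their full text, so our comparison of proofs is with [3]. Pienaar [11] studies tomography from symmetric informationally complete instruments without a positivity hypothesis, and arrives at the condition that the graph be layered. For the strictly positive models considered here, no condition on the DAG is needed. We know of no earlier proof of the quantum case of Theorem 11 for general DAGs.

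## 2 Process theories

We describe the classical and quantum theories in one notation. A *system* $X$ is a nonzero finite-dimensional algebra of complex matrices of one of the following two kinds. Systems are combined by tensor product, and the trivial system is $\mathbb C$.

▶ **Example 1.** In the quantum theory $\mathbf{CPM}$, a system is a full matrix algebra and a process is a completely positive map.

▶ **Example 2.** In the classical theory $\mathbf{Mat}[\mathbb R_+]$, a system with $m$ values is the algebra of diagonal $m\times m$ matrices. A process is a non-negative matrix, acting on the vector of diagonal entries.

In either theory, a *state* is a positive semidefinite $\rho\in X$. An *effect* is a map $a\mapsto\operatorname{tr}(Ea)$ with $E\in X$ positive semidefinite, and we identify it with $E$. *Discarding* is the trace. A process is *causal* if it preserves the trace.

Each system carries the inner product $\langle a,b\rangle=\operatorname{tr}(a^\dagger b)$, so a linear map $f:X\to Y$ has an adjoint $f^\dagger:Y\to X$. For a process $f$, a state $\rho$ and an effect $E$,
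$$\operatorname{tr}\big(f(\rho)\,E\big)=\operatorname{tr}\big(\rho\,f^\dagger(E)\big).$$
A causal process satisfies $f^\dagger(1)=1$.

▶ **Definition 3.** *A quantum process is an autonomous channel if it is obtained by composition and tensor product from unitary channels $a\mapsto UaU^\dagger$ and discarding maps. A classical process is a function-map if, for some function $g$, it sends the point distribution at each $j$ to the point distribution at $g(j)$. We call processes of either kind deterministic.*

These are the subtheories $\mathbf{Unitary}_\bullet$ and $\mathbf{Func}_\bullet$ of [3].

## 3 Causal models and the identification problem

### 3.1 Models

Let $G$ be a finite DAG. Number its vertices $1,\dots,n$ so that every edge goes from a smaller number to a larger one. The next definition spells out [3, Definitions 7 and 29] for deterministic common causes.

▶ **Definition 4.** *A model on $G$ with deterministic common causes assigns, within one of the two theories, a system $X_k$ to each vertex $k$ and a system $S_e$ to each edge $e$. It also assigns to each vertex a causal process $x_k$ and a deterministic process $A_k$, of types*
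$$x_k:\bigotimes_{e\text{ into }k}S_e\to X_k,\qquad\qquad A_k:X_k\to\bigotimes_{e\text{ out of }k}S_e .$$
*A classical model is strictly positive if all entries of every $x_k$ are positive. A quantum model is strictly positive if every Choi matrix $J(x_k)=\sum_{i,j}x_k(|i\rangle\langle j|)\otimes|i\rangle\langle j|$ is positive definite.*

Every edge has one source and one target. Hence, up to reordering tensor factors, the output of $A=A_1\otimes\dots\otimes A_n$ is the input of $x=x_1\otimes\dots\otimes x_n$. The *concrete causal structure* of the model, written $F(c_G)$ in [3], is
$$c=x\circ A:\ X_1\otimes\dots\otimes X_n\to X_1\otimes\dots\otimes X_n. \tag{1}$$
Its $k$th output is the system that reaches an experimenter at vertex $k$, and its $k$th input is the system that the experimenter sends onward. The process $c$ fixes the response of the model to every choice of interventions.

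### 3.2 Instruments

▶ **Definition 5.** *A $\circ$-separable, or measure-and-prepare, instrument on $X$ is a finite family of nonzero maps $a\mapsto\operatorname{tr}(Ea)\rho$, with $E$ an effect and $\rho$ a state, whose sum is causal. These maps are its branches. A set of such instruments is complete if the effects of its branches span $X$ and the states of its branches span $X$.*

We leave out zero branches because they never occur and prepare no state. We write a branch as a pair $(E,\rho)$, rescaled so that $\operatorname{tr}\rho=1$. Then $E\neq0$, and the effects of each instrument sum to $1$.

Suppose a set $\mathcal I_k$ of these instruments is accessible at each vertex $k$. An experiment selects one instrument from each $\mathcal I_k$. The probability that the branches $(E_1,\rho_1),\dots,(E_n,\rho_n)$ occur is
$$p=\operatorname{tr}\big[(\rho_1\otimes\dots\otimes\rho_n)\;c^\dagger(E_1\otimes\dots\otimes E_n)\big]. \tag{2}$$

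▶ **Definition 6.** *A class of models on $G$ is identifiable from $\mathcal I_1,\dots,\mathcal I_n$ if, for models in that class, $c$ can be computed from $G$, the instruments and the probabilities (2).*

In [3] the experimenter may also use identity instruments. We will not need those extra data, so identifiability in our sense implies identifiability in theirs.

The difficulty is that $E_k$ and $\rho_k$ come as a pair and cannot be varied independently. Thus (2) does not in general supply enough numbers for ordinary process tomography of $c$.

## 4 Common causes and multiplicative maps

Both of our proofs use only one property of deterministic processes.

▶ **Lemma 7.** *If $\Phi$ is deterministic, then $\Phi^\dagger(1)=1$ and $\Phi^\dagger(ab)=\Phi^\dagger(a)\Phi^\dagger(b)$ for all $a,b$.*

**Proof.** The adjoints of a unitary channel, a discarding map and a function-map are $a\mapsto U^\dagger aU$, $\lambda\mapsto\lambda1$ and $a\mapsto a\circ g$, respectively. In the last case we read a diagonal matrix as a function. Each of these maps preserves the identity and products, and so do composites and tensor products of such maps. ◀

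Let $\mu:X\otimes X\to X$ be multiplication, $\mu(a\otimes b)=ab$. The *copy map* of [3] is $\delta=\mu^\dagger$. Classically it duplicates a value. In the quantum case it is the linear map
$$\delta(|i\rangle\langle j|)=\sum_k|i\rangle\langle k|\otimes|k\rangle\langle j|.$$
The following is [3, Theorem 26], together with its classical counterpart.

▶ **Theorem 8.** *Let $\Phi:X\to Y\otimes Z$ be an autonomous channel or a function-map, with marginals $\Phi_Y=\operatorname{tr}_Z\circ\,\Phi$ and $\Phi_Z=\operatorname{tr}_Y\circ\,\Phi$. Then*
$$\Phi=(\Phi_Y\otimes\Phi_Z)\circ\delta. \tag{3}$$

**Proof.** For $y\in Y$ and $z\in Z$, Lemma 7 gives
$$\Phi^\dagger(y\otimes z)=\Phi^\dagger(y\otimes1)\,\Phi^\dagger(1\otimes z)=\Phi_Y^\dagger(y)\,\Phi_Z^\dagger(z).$$
So $\Phi^\dagger=\mu\circ(\Phi_Y^\dagger\otimes\Phi_Z^\dagger)$. Take adjoints. ◀

▶ **Remark 9.** In the quantum case, evaluating (3) at $|i\rangle\langle j|$ gives the $(i,j)$ block of the equation $J(\Phi)=J(\Phi_Y)J(\Phi_Z)$, where each factor is padded with an identity. Thus the Choi factorization that [3, Proposition 31] imports from [1] is here a consequence of the theorem.

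## 5 Identification

Strict positivity is a standing assumption for the identification results of [3], stated at the start of its Appendix A. It cannot simply be dropped, even classically.

▶ **Example 10.** Take two binary variables joined by an edge $1\to2$, with $A_1$ the identity, and let $x_1$ always produce the value $0$. The instrument that reads a value and passes it on unchanged forms a complete set by itself. It never reveals how $x_2$ responds to the value $1$.

With strict positivity, the graph can be arbitrary.

▶ **Theorem 11.** *Let $G$ be any finite DAG. Strictly positive classical or quantum models on $G$ with deterministic common causes are identifiable whenever each $\mathcal I_k$ is a complete set of $\circ$-separable instruments.*

Taking $G$ to be the three-vertex graph of [3, Example 6] gives [3, Proposition 28]. The proof is in Appendix A. The next example previews it and relates it to the original argument.

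▶ **Example 12.** Let $n=3$, and let $K_k(E)$ be the effect $E$ at vertex $k$, pulled back to the systems leaving the earlier vertices. The marginal probabilities of the first one, two and three outcomes turn out to be
$$p_1=K_1(E_1),\qquad p_2=p_1\operatorname{tr}\big[\rho_1K_2(E_2)\big],\qquad p_3=p_1\operatorname{tr}\big[\big(\rho_1K_2(E_2)\otimes\rho_2\big)K_3(E_3)\big].$$
The first two equations determine $K_1$ and $K_2$. The matrix $K_2(E_2)$ is invertible, so the matrices $\rho_1K_2(E_2)$ span $X_1$ for each fixed branch $(E_2,\rho_2)$. The pairing of $E_2$ with $\rho_2$ therefore does no harm, and the third equation determines $K_3$. The convolution inverse used in [3] corresponds to the matrix inverse of $K_2(E_2)$.

## 6 Conclusion

The adjoint of a deterministic process preserves products. Applied to two outputs, this fact is the factorization theorem of Barrett, Friend and Kissinger. Applied to all edges of a DAG, it reduces the identification of a strictly positive model with deterministic common causes, from complete sets of $\circ$-separable instruments, to one linear system per vertex. The reconstruction uses the graph only through an ordering of its vertices. It requires neither identity instruments nor knowledge of the systems on the edges.

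## A Identifiability proof

Write $X_{<k}=X_1\otimes\dots\otimes X_{k-1}$, with $X_{<1}=\mathbb C$. A *history* of length $k$ is a sequence of accessible branches, one at each of the vertices $1,\dots,k$. The matrices $W_s$ below are analogous to the forward variables of a hidden Markov model [12], although in the quantum case they need not be Hermitian.

**Proof of Theorem 11.**

*Step 1: factor $c^\dagger$.* For $E\in X_k$, pad $x_k^\dagger(E)$ with identities on all edges not entering $k$. No edge out of a vertex $j\ge k$ enters $k$, and $A_j^\dagger(1)=1$. Hence
$$A^\dagger\big(x_k^\dagger(E)\otimes1\big)=K_k(E)\otimes1 \tag{4}$$
for a linear map $K_k:X_k\to X_{<k}$ with $K_k(1)=1$. The matrix $x^\dagger(E_1\otimes\dots\otimes E_n)$ is the product of the padded matrices $x_k^\dagger(E_k)\otimes1$. So (1) and Lemma 7 give
$$c^\dagger(E_1\otimes\dots\otimes E_n)=\big(K_1(E_1)\otimes1\big)\cdots\big(K_n(E_n)\otimes1\big). \tag{5}$$
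It therefore suffices to compute the maps $K_k$.

If $E$ is a nonzero effect, strict positivity makes $x_k^\dagger(E)$ positive definite. Classically this is immediate from the entries of $x_k$. In the quantum case, for every nonzero state $\sigma$,
$$\operatorname{tr}\big[\sigma\,x_k^\dagger(E)\big]=\operatorname{tr}\big[J(x_k)(E\otimes\sigma^{T})\big]>0.$$
By Lemma 7, $A^\dagger$ sends invertible matrices to invertible matrices. So $K_k(E)$ is invertible, by (4).

*Step 2: write the data as traces.* Put $W_\emptyset=1$. For a history $s$ of length $k-1$ and a branch $\phi=(E,\rho)$ at vertex $k$, put
$$W_{s\phi}=\big(W_s\,K_k(E)\big)\otimes\rho\ \in\ X_{<k}\otimes X_k. \tag{6}$$
Since $\operatorname{tr}\rho=1$,
$$\operatorname{tr}W_{s\phi}=\operatorname{tr}\big(W_s\,K_k(E)\big). \tag{7}$$
For a history $s$ of length $n$, unrolling (6) and using (5) gives
$$W_s=(\rho_1\otimes\dots\otimes\rho_n)\,c^\dagger(E_1\otimes\dots\otimes E_n),$$
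so $\operatorname{tr}W_s$ is the observed probability (2). For a shorter history $s$, sum (7) over the branches of any one accessible instrument at the next vertex. Their effects sum to $1$, so $\sum_\phi\operatorname{tr}W_{s\phi}=\operatorname{tr}W_s$. Thus the data determine $\operatorname{tr}W_s$ for every history $s$.

*Step 3: solve in order.* We show by induction on $k$ that the matrices $W_s$, for $s$ of length $k-1$, can be computed from the data and span $X_{<k}$. This is trivial for $k=1$. Assume it for some $k\le n$, and fix a branch $\phi=(E,\rho)$ at vertex $k$.

The $W_s$ are known and span $X_{<k}$, and the trace pairing is nondegenerate. So the known numbers (7) determine $K_k(E)$, and (6) then gives every $W_{s\phi}$.

Because $K_k(E)$ is invertible, the matrices $W_sK_k(E)$ also span $X_{<k}$. For this fixed $\phi$, the $W_{s\phi}$ therefore span $X_{<k}\otimes\rho$. As $\phi$ varies, the states $\rho$ span $X_k$, so the $W_{s\phi}$ span $X_{<k}\otimes X_k$. This completes the induction.

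Along the way we computed $K_k(E)$ for the effect $E$ of every accessible branch at every vertex $k$. These effects span $X_k$, so each $K_k$ is known by linearity. Equation (5) now gives $c^\dagger$, and hence $c$. ◀
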